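# Predictive Loss of Joint and Copula-Factorized Dirichlet Process Mixtures in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copula factorization has been proposed as a remedy for the curse of dimensionality in Dirichlet process mixtures. We determine how much it helps when the dimension $d$ grows and the sample size is $n=e^{(\gamma+o(1))d}$. The coordinates of an observation form a stationary, totally ergodic sequence with finite variance and finite entropy rate. The criterion is the Kullback–Leibler risk of the Bayes density estimate per coordinate, averaged over sample sizes up to $n$. For the multivariate normal mixture with a standard conjugate base measure, we find the exact limit of this risk for every such sequence and every $\gamma>0$. For the Bernstein–Gaussian mixture of Burda and Prokhorov, with independent priors across coordinates, we prove a lower bound that depends only on the copula. This bound is attained, and has a closed form, for Gaussian copulas with continuous positive spectral density, provided the prior on the Bernstein order has unbounded support. For an AR(1) copula with correlation $\rho$, the limiting risk vanishes exactly when $e^\gamma\ge 1+|\rho|$. Both lower bounds hold for every prior on the latent class structure. Neither model dominates the other, and their ranking can reverse as the sample grows.

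JEL: C11, C14

Keywords: Nonparametric copula; mixture modeling; curse of dimensionality; predictive risk

## 1. Latent Classes and the Curse of Dimensionality

A Dirichlet process mixture describes a multivariate density by allocating observations to latent classes, each with a simple kernel. With multivariate normal kernels, the classes must account for everything non-normal in the data, including the shape of each marginal. Burda and Prokhorov (2013), henceforth BP, argue that this is why such mixtures deteriorate as the dimension rises. They model each marginal by its own univariate mixture and link the marginals by a random Bernstein polynomial. They prove consistency in fixed dimension and report simulation gains that increase from $d=2$ to $d=4$.

Consistency in fixed dimension cannot distinguish the two approaches. It leaves open the questions behind the proposal: how much the joint mixture loses as $d$ grows, whether factorization removes that loss, and how many latent classes the posterior uses.

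We answer these questions for observations whose coordinates form a stationary sequence, as in a panel of $n$ independent units followed for $d$ periods. We assume total ergodicity, finite variance and finite entropy rate. Let $L_n$ be the Kullback–Leibler (K-L) risk of the posterior mean density, averaged over the first $n$ sample sizes, and let $(\log n)/d\to\gamma>0$. Under the conditions on the priors in Section 2, the results are as follows.

1. For the joint normal mixture with a conjugate base measure, $L_n/d\to D_{\mathcal G}(\gamma)$. This is the least non-normality per coordinate that remains after conditioning on $\gamma$ nats of information per coordinate.
2. For the Bernstein–Gaussian mixture, $\liminf L_n/d\ge D_{\mathcal P}(\gamma)$, the least dependence that remains after such conditioning. A variant with class-specific marginals attains this bound for every sequence considered.
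3. The Bernstein–Gaussian mixture itself attains the bound when the copula is Gaussian with continuous positive spectral density $s$. Writing $\langle\cdot\rangle$ for the average over frequencies, the limit is
$$\tfrac12\log\langle s\wedge\theta\rangle-\tfrac12\langle\log(s\wedge\theta)\rangle,\qquad\text{where}\quad \gamma=\tfrac12\Big\langle\log\frac{s}{s\wedge\theta}\Big\rangle ,$$
until this expression reaches zero. The marginals need no smoothness and do not affect the limit.
4. Whenever one of these limits is attained and positive, the posterior uses $n^{1-o(1)}$ latent classes.

The lower bounds concern the exact Bayes estimate. That estimate averages over all partitions of the sample, so it is not a mixture of $n$ kernels, and counting the components needed for approximation does not bound its risk. Our argument uses the form of the predictive density given the partition. It applies to any prior on partitions, so no tuning of the concentration parameter improves the limits.

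In related work, Giordani, Mun, and Kohn (2009) note that $d$ independent $m$-component normal mixtures form a joint mixture with $m^d$ components. They find by simulation that either a copula model or a joint mixture can be much the better one. The contraction rates of Shen, Tokdar, and Ghosal (2013) and Canale and De Blasi (2017) are for fixed $d$. Ma, Wu, and Yang (2024) give sharp orders for approximating univariate normal mixtures. Chandra, Canale, and Dunson (2023) study the posterior partition for fixed $n$ as $d\to\infty$. Biroli and Mézard (2024) study kernel density estimators with $\log n$ proportional to $d$. We know of no earlier exact limit for the predictive risk of a Dirichlet process mixture in this regime.

Our tools come from information theory. The quantity behind $D_{\mathcal P}$ is a multivariate form of the relaxed common information of Sula and Gastpar (2022), who solve the two-party Gaussian case. That notion extends Wyner (1975); see Xu, Liu, and Chen (2013) for the unrelaxed multivariate version. Our lower bound adapts the chain rule argument of Wyner's converse to the posterior partition. The upper bounds combine the risk bound of Barron (1998) with the covering argument of rate-distortion theory (Berger, 1971), whose connection with mixture fitting appears in Rose (1994). Truncating a spectrum at a level $\theta$ goes back to Kolmogorov (1956).

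Section 2 introduces the models and the two curves. Section 3 proves the lower bounds, and Section 4 the matching upper bounds. Section 5 compares the models, and Section 6 concludes. Two published results that we use are stated in the Technical Appendix.

## 2. Joint and Factorized Infinite Mixture Models

### 2.1. Setup

Let $(\xi_t)_{t\ge1}$ be a real sequence and write $\xi^d=(\xi_1,\dots,\xi_d)$. Denote differential entropy by $h$, mutual information by $I$ and K-L divergence by $\mathrm{KL}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We impose two conditions.

**A1.** The sequence is stationary and totally ergodic, that is, ergodic under every power of the shift. Any mixing stationary sequence qualifies.

**A2.** $E\xi_1^2<\infty$, each $\xi^d$ has a density $f_d$, and $\bar h=\lim h(f_d)/d=\inf h(f_d)/d$ is finite.

The number $\tau=h(f_1)-\bar h=\lim \mathrm{KL}(f_d\|f_1^{\otimes d})/d$ is the loss per coordinate from ignoring the copula.

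The data $X_1,\dots,X_n$ are independent with density $f_d$. Given a prior $\Pi$ on densities $m$, let $m_n$ be the marginal likelihood, and let $\hat f_i$ be the posterior mean density after $i$ observations. Our criterion is
$$L_n=\frac1n\sum_{i=0}^{n-1}E\,\mathrm{KL}(f_d\|\hat f_i)=\frac1n\mathrm{KL}(f_d^{\otimes n}\|m_n).\tag{2.1}$$
The expected log Bayes factor between two models is $n$ times the difference of their losses.

### 2.2. The Models

Each model has the form $m=\sum_{l\ge1}W_lQ_l$, with kernels $Q_l$ and stick-breaking weights $W_l=V_l\prod_{i<l}(1-V_i)$. The $V_l$ are independent $\mathrm{Beta}(1,\alpha)$ variables (Sethuraman, 1994). The class labels induce a partition $Z$ of $\{1,\dots,n\}$, with $|Z|$ classes. Let $\Pi_1$ denote a Dirichlet process location-scale mixture of univariate normals.

*Multivariate normal mixture (MVN).* Here $Q_l=N(\mu_l,\Omega_l^{-1})$, independently over $l$, with
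$$\Omega_l\sim\mathrm{Wishart}(\nu_d,S_d),\qquad \mu_l\mid\Omega_l\sim N\big(0,(\kappa_0\Omega_l)^{-1}\big),\qquad \nu_d\ge d.$$

*Bernstein–Gaussian mixture (BG).* Independently for each coordinate $j$, draw an order $k_j$ and a density $g_j\sim\Pi_1$ with distribution function $G_j$. Then
$$Q_l(x)=\prod_{j=1}^d\beta\big(G_j(x_j);a_{lj},k_j+1-a_{lj}\big)\,g_j(x_j),\tag{2.2}$$
where $\beta$ is the beta density and, given the orders, the $a_{lj}$ are independent and uniform on $\{1,\dots,k_j\}$. This is BP's scheme of univariate mixtures linked by a multivariate version of the prior of Petrone (1999), with uniform base measure.

*Product mixture (PM).* Here $Q_l=\prod_jg_{lj}$, with all $g_{lj}\sim\Pi_1$ independent. Each class thus has its own nonparametric marginals.

The upper bounds use the following conditions. The lower bounds use none of them.

**B1.** The parameter $\alpha$ is fixed, or has a prior on $(0,\infty)$ that does not depend on $n$ or $d$.

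**B2.** The constant $\kappa_0>0$ is fixed. For some $C$, $\nu_d\le Cd$ and the eigenvalues of $S_d$ lie in $[d^{-C},d^{C}]$.

**B3.** The prior $\Pi_1$ is fixed, and its base measure has full support on the means and positive variances. The $k_j$ have a fixed common prior with unbounded support.

### 2.3. Two Information Curves

Let $\mathcal G$ be the class of nonsingular normal densities and $\mathcal P$ the class of product densities. For $\mathcal K\in\{\mathcal G,\mathcal P\}$ and $X\sim f$, define
$$\Delta_{\mathcal K}(f,r)=\inf\big\{E\,\mathrm{KL}(P_{X|U}\|Q_U):\ I(U;X)\le r,\ Q_U\in\mathcal K\big\}.\tag{2.3}$$
The infimum is over variables $U$ in a standard Borel space, jointly distributed with $X$, and over kernels $Q_U$. For $\mathcal G$, the best $Q_U$ matches the conditional mean and covariance. For $\mathcal P$, it is the product of the conditional marginals. Since $\Delta_{\mathcal P}$ is invariant under one-to-one transformations of each coordinate, it depends only on the copula. Under A2, whenever the objective is finite,
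$$E\,\mathrm{KL}(P_{X|U}\|Q_U)=I(U;X)-E\log Q_U(X)-h(f).\tag{2.4}$$

**Lemma 1.** *Under A1–A2, the limit $D_{\mathcal K}(\gamma)=\lim_d\Delta_{\mathcal K}(f_d,\gamma d)/d$ exists for every $\gamma>0$. It equals*
$$\inf\Big\{\frac{I(U;\xi^p)-E\log Q_U(\xi^p)}{p}-\bar h\Big\},\tag{2.5}$$
*where the infimum is over $p\ge1$, finite-valued $U$ with $I(U;\xi^p)\le\gamma p$, and $Q_U\in\mathcal K$. The function $D_{\mathcal K}$ is convex, continuous and nonincreasing, and tends to zero as $\gamma\to\infty$.*

Proof of Lemma 1:

Take variables $U_1,U_2$ for two consecutive blocks, and generate each from its own block, conditionally independently. The information carried by the pair is at most the sum of the two informations, and $Q_{U_1}\otimes Q_{U_2}\in\mathcal K$. By (2.4), $\Delta_{\mathcal K}(f_d,\gamma d)+h(f_d)$ is subadditive in $d$. It is finite, as a constant $U$ shows. Fekete's lemma gives the limit and (2.5), so far with general $U$.

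Let $U_i$ be increasingly fine finite quantizations that generate $U$. Then $I(U_i;\xi^p)\le I(U;\xi^p)$.

For $\mathcal P$, the optimal value of $-E\log Q_{U_i}$ is $\sum_th(\xi_t|U_i)$, which converges to $\sum_th(\xi_t|U)$.

For $\mathcal G$, the optimal value is $\frac12E\log\det\big(2\pi e\,\mathrm{Cov}(\xi^p|U_i)\big)$. These covariances converge almost surely to $\mathrm{Cov}(\xi^p|U)$. Their log determinants are bounded above by the uniformly integrable variables $E(|\xi^p|^2\mid U_i)$, so the reverse Fatou lemma applies. Finite-valued $U$ therefore suffices in both cases.

Randomizing between two choices of $U$ gives convexity, and hence continuity on $(0,\infty)$. Monotonicity is immediate.

Finally, let $U$ be $\xi^p$ plus independent $N(0,w^2I_p)$ noise, and take $Q_U=N(U,w^2I_p)\in\mathcal G\cap\mathcal P$. Then (2.4) equals $h(U)-h(f_p)$. This tends to zero as $w\to0$, because entropy is upper semicontinuous under weak convergence with convergent second moments. Thus $D_{\mathcal K}(\infty)\le h(f_p)/p-\bar h$ for every $p$. □

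## 3. Lower Bounds

The next theorem holds for every $n$, every $d$ and every density $f_d$. In each model we may replace the Dirichlet process partition by any random partition $Z$ that is independent of the kernel parameters. This includes concentration parameters that depend on $n$ and $d$, and Pitman–Yor priors.

Let $P$ be the law under which the data come from $f_d^{\otimes n}$ and $Z$ is drawn from its posterior. Put
$$r_n=E_P\log|Z|\le\log n .$$

**Theorem 1.** *For every prior on the partition:*

*(a) In the BG and PM models, $L_n\ge\Delta_{\mathcal P}(f_d,\,r_n+1)$.*

*(b) In the MVN model, for an absolute constant $C$,*
$$L_n+\tfrac12\ \ge\ \Delta_{\mathcal G}\big(f_d,\ r_n+\log\{Cd(2+L_n)\}\big).$$

Proof of Theorem 1:

We may assume $L_n<\infty$. Let $M$ be the joint law of the partition and the data under the model. Write $U_i=(Z,X_1,\dots,X_{i-1})$, and let $Q_{U_i}$ be the conditional density of $X_i$ given $U_i$ under $M$.

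The laws $P$ and $M$ have the same conditional law of $Z$ given the data, so $nL_n=\mathrm{KL}(P\|M)$. Apply the chain rule in the order $Z,X_1,\dots,X_n$, and drop the nonnegative term for $Z$:
$$nL_n\ge\sum_{i=1}^nE_P\,\mathrm{KL}(P_{X_i|U_i}\|Q_{U_i}).\tag{3.1}$$

The observations are independent under $P$. Hence
$$\sum_{i=1}^nI(U_i;X_i)=\sum_{i=1}^nI(Z;X_i\mid X_1,\dots,X_{i-1})=I(Z;X_1,\dots,X_n)\le H(Z),$$
where $H$ is Shannon entropy. At most $j^n/j!$ partitions have $j$ classes, so $\sum_z|z|^{-n}<2$. It follows that $H(Z)\le nr_n+\log2$.

Let $J$ be an independent uniform index in $\{1,\dots,n\}$, and set $U=(J,U_J)$ and $X=X_J$. Then $X\sim f_d$ is independent of $J$, and
$$I(U;X)\le r_n+1,\qquad E\,\mathrm{KL}(P_{X|U}\|Q_U)\le L_n.\tag{3.2}$$

In the BG and PM models, all parameters attached to different coordinates are a priori independent. Given $Z$, the $d$ columns of the data matrix are therefore independent under $M$. Thus $Q_U\in\mathcal P$, and (3.2) proves (a).

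In the MVN model, conjugacy makes $Q_U$ a multivariate $t$ density with $\nu\ge\nu_d-d+1\ge1$ degrees of freedom. It is thus a mixture of $N(\mu_U,w^{-1}A_U)$ over a gamma variable $w$ with shape and rate $\nu/2$.

Let $\pi_U$ be the law of $\ell=\lfloor d\log w\rfloor$, and put $Q_{U,\ell}=N(\mu_U,e^{-\ell/d}A_U)$. Rounding $w$ down to $e^{\ell/d}$ increases the exponential factor of the normal density. It decreases the factor $w^{d/2}$ by at most $e^{1/2}$. Hence
$$Q_U\le e^{1/2}\tilde Q_U,\qquad \tilde Q_U=\sum_\ell\pi_U(\ell)Q_{U,\ell}.$$
Given $(U,X)$, draw $\ell$ with probabilities proportional to $\pi_U(\ell)Q_{U,\ell}(X)$. The chain rule gives
$$E\,\mathrm{KL}(P_{\ell|U}\|\pi_U)+E\,\mathrm{KL}(P_{X|U,\ell}\|Q_{U,\ell})=E\,\mathrm{KL}(P_{X|U}\|\tilde Q_U)\le L_n+\tfrac12.\tag{3.3}$$

The moments $Ew^{\pm1/4}$ are bounded uniformly in $\nu\ge1$. So $\sum_\ell\pi_U(\ell)e^{|\ell|/(4d)}$ is bounded by an absolute constant. The variational inequality $E_R\psi\le\mathrm{KL}(R\|\pi)+\log E_\pi e^\psi$ and (3.3) then give $E|\ell|\le C_1d(2+L_n)$.

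An integer variable satisfies $H(\ell)\le\log\{C_2(1+E|\ell|)\}$. Therefore
$$I(U,\ell;X)\le I(U;X)+H(\ell)\le r_n+\log\{Cd(2+L_n)\}.$$
Using $(U,\ell)$ in (2.3), with the second term of (3.3), proves (b). □

Some restriction on the base measure is necessary. Suppose $f_d$ is a normal mixture, the base measure is its mixing law, and every observation gets its own class. Then $L_n=0$.

**Corollary 1.** *Assume A1–A2, and let $d\to\infty$ with $\limsup r_n/d\le\gamma$ for some $\gamma>0$. This holds in particular if $\limsup(\log n)/d\le\gamma$. For every prior on the partition, $\liminf L_n/d\ge D_{\mathcal G}(\gamma)$ in the MVN model, and $\liminf L_n/d\ge D_{\mathcal P}(\gamma)$ in the BG and PM models.*

Proof of Corollary 1:

It suffices to consider subsequences on which $L_n/d$ is bounded. On these, the second argument of $\Delta_{\mathcal K}$ in Theorem 1 is eventually below $(\gamma+\varepsilon)d$. Apply Lemma 1 and let $\varepsilon\to0$. □

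## 4. Exact Limits

Throughout this section, $d\to\infty$ and $(\log n)/d\to\gamma\in(0,\infty)$.

### 4.1. General Bounds

For any event $\mathcal A$ of positive prior probability, restricting the integral defining $m_n$ to $\mathcal A$ and applying Jensen's inequality gives (Barron, 1998)
$$L_n\le\sup_{m\in\mathcal A}\mathrm{KL}(f_d\|m)+\frac1n\log\frac1{\Pi(\mathcal A)}.\tag{4.1}$$
For $N\ge2$, let $\mathcal W_N$ be the event that $V_l\in[1/(2N),1/N]$ for all $l\le N$. Under B1 its probability is at least $(c/N)^N$ for some $c>0$. On this event $W_l\ge1/(2eN)$ for $l\le N$, so
$$-\log m(x)\le\log(2eN)+\min_{l\le N}\{-\log Q_l(x)\}.\tag{4.2}$$
The next lemma provides targets for the first $N$ kernels.

**Lemma 2.** *Assume A1–A2. Let $U$ be finite-valued and jointly distributed with $\xi^p$. For each value $u$, let $q_u$ be a finite normal mixture on $\mathbb R^p$. Put $I=I(U;\xi^p)$ and $B=-E\log q_U(\xi^p)$. For $\varepsilon>0$ and all large $d$, there are $N=\lceil e^{d(I/p+\varepsilon)}\rceil$ densities $Q_1^*,\dots,Q_N^*$ on $\mathbb R^d$ such that*
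$$E\min_l\{-\log Q^*_l(\xi^d)\}\le d(B/p+\varepsilon).$$
*Each is a product of $\lfloor d/p\rfloor$ of the $q_u$ and, on the remaining coordinates, a marginal of one fixed $q_u$.*

Proof of Lemma 2:

Cut the sequence into blocks $b_1,b_2,\dots$ of length $p$, and let $t_d=\lfloor d/p\rfloor$. Generate $U_t$ from $P(u\mid b_t)$, conditionally independently over $t$. By A1, the pairs $(b_t,U_t)$ form an ergodic sequence. The event
$$\mathcal E=\Big\{\sum_{t\le t_d}\log\frac{P(U_t\mid b_t)}{P(U_t)}\le t_d(I+\varepsilon/2),\quad-\sum_{t\le t_d}\log q_{U_t}(b_t)\le t_d(B+\varepsilon/2)\Big\}$$
therefore has probability tending to one.

Consider a value $x$ of $\xi^d$ with $P(\mathcal E\mid x)\ge\frac12$. By the first inequality in $\mathcal E$, an independent word drawn from $P_U^{\otimes t_d}$ satisfies the second inequality at $x$ with probability at least $\frac12e^{-t_d(I+\varepsilon/2)}$. The chance that $N$ independent words all fail is at most $\exp(-\frac12e^{t_d\varepsilon/2})$.

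Hence there is a fixed list of $N$ words that, with probability tending to one, contains a word satisfying the second inequality at $\xi^d$. Let $Q_l^*$ be the corresponding products.

The remaining coordinates contribute $O(1)$ in expectation. On the exceptional event, use the bound $-\log Q_1^*(x)\le C(d+|x|^2)$. Its contribution is $o(d)$, since $|\xi^d|^2/d$ is uniformly integrable. □

We also need a K-L support property for $\Pi_1$, in the spirit of Wu and Ghosal (2008). It has to control the distribution function as well as the density. For densities $g^*,g$ with distribution functions $G^*,G$, and for $b\ge0$, put
$$R(g,x)=\log\frac{g^*(x)}{g(x)}+b\log_+\frac{G^*(x)}{G(x)}+b\log_+\frac{1-G^*(x)}{1-G(x)}.$$

**Lemma 3.** *Assume B3. Let $\zeta$ have a density and finite variance, and suppose $E|\log g^*(\zeta)|<\infty$.*

*(a) For every finite normal mixture $g_0$ and every $\delta>0$, the set*
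$$\mathcal A(g_0,\delta)=\{g:\ g(x)\ge g_0(x)e^{-\delta(1+x^2)}\text{ for all }x\}$$
*has positive $\Pi_1$-probability.*

*(b) For every $\varepsilon>0$, there are a finite normal mixture $g_0$ and $\delta>0$ such that $ER(g,\zeta)\le\varepsilon$ for all $g\in\mathcal A(g_0,\delta)$.*

Proof of Lemma 3:

For (a), require the first atoms of the Dirichlet process to be close to the components of $g_0$. Require their weights to be at least $e^{-\delta/2}$ times the weights in $g_0$. This event has positive probability and implies $g\in\mathcal A(g_0,\delta)$.

For (b), choose finite normal mixtures $g_i\to g^*$ in $L^1$ and almost everywhere. Put $\tilde g_i=(1-\eta)g_i+\eta\varphi$. Then
$$R(\tilde g_i,x)\le|\log g^*(x)|+C_\eta(1+x^2),\qquad\limsup_iR(\tilde g_i,\zeta)\le-(1+2b)\log(1-\eta)\quad\text{a.s.}$$
By the reverse Fatou lemma, some $g_0=\tilde g_i$ satisfies $ER(g_0,\zeta)\le\varepsilon/2$.

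Under $g_0$, the second moment conditional on either $(-\infty,x]$ or $(x,\infty)$ is at most $C(1+x^2)$. For $g\in\mathcal A(g_0,\delta)$, Jensen's inequality then gives
$$G\ge G_0e^{-C'\delta(1+x^2)},\qquad1-G\ge(1-G_0)e^{-C'\delta(1+x^2)}.$$
So $R(g,x)\le R(g_0,x)+C''\delta(1+x^2)$, and a small $\delta$ suffices. □

### 4.2. The Normal and Product Mixtures

**Theorem 2.** *Assume A1–A2 and B1.*

*(a) In the MVN model under B2, $L_n/d\to D_{\mathcal G}(\gamma)$.*

*(b) In the PM model under B3, $L_n/d\to D_{\mathcal P}(\gamma)$.*

Proof of Theorem 2:

Corollary 1 gives the lower bounds. Fix $0<\gamma'<\gamma$ and $0<\varepsilon<\gamma-\gamma'$. By (2.5), choose $p$, a finite-valued $U$ and kernels $q_u\in\mathcal K$ with
$$I\le\gamma'p,\qquad(I+B)/p-\bar h\le D_{\mathcal K}(\gamma')+\varepsilon .$$
For $\mathcal K=\mathcal P$, we may take each $q_u$ to be a product of finite normal mixtures. To see this, apply Lemma 3(b) with $b=0$ to each conditional marginal.

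Take the densities $Q_l^*$ from Lemma 2. Their number $N$ is exponentially smaller than $n$.

For (a), each $Q_l^*$ is normal. Its precision matrix has eigenvalues in a fixed compact subset of $(0,\infty)$, and its mean has bounded coordinates. For $l\le N$, require every entry of $(\mu_l,\Omega_l)$ to be within $d^{-2}$ of the corresponding entry for $Q^*_l$. Then
$$-\log Q_l(x)\le-\log Q_l^*(x)+C(1+|x|^2/d).$$
Each neighborhood has volume $e^{-O(d^2\log d)}$. By B2, the absolute log density of the base measure on it is bounded by a polynomial in $d$. The $N$ requirements thus have joint probability at least $\exp(-Nd^{C})$.

For (b), require each $g_{lj}$, $l\le N$, to lie in $\mathcal A(g_0,\varepsilon)$, where $g_0$ is the $j$th factor of $Q_l^*$. Only finitely many such $g_0$ occur. By Lemma 3(a), this event has probability at least $c^{Nd}$. On it,
$$-\log Q_l(x)\le-\log Q_l^*(x)+\varepsilon(d+|x|^2).$$

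In either case, let $\mathcal A$ be the intersection of the stated event with $\mathcal W_N$. Then $n^{-1}\log\Pi(\mathcal A)\to0$. By (4.1), (4.2) and Lemma 2,
$$\limsup L_n/d\le(I+B)/p-\bar h+(3+E\xi_1^2)\varepsilon .$$
Let $\varepsilon\to0$ and then $\gamma'\uparrow\gamma$, using the continuity of $D_{\mathcal K}$. □

### 4.3. The Bernstein–Gaussian Mixture

In the BG model all classes share the same $g_j$ and $k_j$, so not every product kernel is available. We show that this restriction costs nothing for Gaussian copulas.

**A3.** The variable $\xi_1$ has a density $f_1$ with finite variance and finite entropy, and distribution function $F$. With $T=\Phi^{-1}\circ F$, the normal scores $Y_t=T(\xi_t)$ form a stationary Gaussian sequence with continuous, strictly positive spectral density $s$.

Write $\langle\psi\rangle=(2\pi)^{-1}\int_{-\pi}^\pi\psi$, so that $\langle s\rangle=1$. Under A3,
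$$f_d(x)=f_d^Y(y)\prod_{j=1}^d\frac{f_1(x_j)}{\varphi(y_j)},\qquad y_j=T(x_j),\tag{4.3}$$
where $f^Y_d$ is the density of $Y^d$. Both $\xi$ and $Y$ satisfy A1–A2, and $Y$ has entropy rate $\bar h_Y=\frac12\langle\log(2\pi es)\rangle$.

For $\theta\in[\min s,\max s]$, put
$$s_\theta=\min(s,\theta),\qquad\gamma_\theta=\tfrac12\langle\log(s/s_\theta)\rangle,\qquad\delta_\theta=\tfrac12\log\langle s_\theta\rangle-\tfrac12\langle\log s_\theta\rangle .$$
As $\theta$ increases, $\gamma_\theta$ decreases continuously and strictly from
$$\Lambda=\tfrac12\langle\log(s/\min s)\rangle$$
to zero. By Jensen's inequality, $\delta_\theta>0$ exactly when $\theta>\min s$.

**Theorem 3.** *Assume A3, B1 and B3. In the BG model, $L_n/d\to D_{\mathcal P}(\gamma)$, and*
$$D_{\mathcal P}(\gamma)=\begin{cases}\delta_\theta&\text{if }\gamma=\gamma_\theta<\Lambda,\\[2pt]0&\text{if }\gamma\ge\Lambda.\end{cases}$$

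Proof of Theorem 3:

By Corollary 1, it is enough to bound $D_{\mathcal P}(\gamma)$ from below and $\limsup L_n/d$ from above by the stated value. Write $v=\langle s_\theta\rangle$, and let $\Sigma_d$ be the covariance matrix of $Y^d$.

*Step 1: the lower bound on $D_{\mathcal P}$.* Let $\gamma=\gamma_\theta<\Lambda$. By invariance we may work with $Y$. Let $\Gamma$ be the $d\times d$ Toeplitz matrix of $s_\theta$. Its diagonal entries equal $v$, and $\Gamma\preceq\theta I_d$. Put $c=v/\theta\le1$.

For any law $R$ on $\mathbb R^d$ with marginals $R_j$,
$$c\sum_j\mathrm{KL}\big(R_j\|N(0,v)\big)\le\mathrm{KL}\big(R\|N(0,\Gamma)\big).\tag{4.4}$$
Indeed, apply Theorem A of the Technical Appendix with exponents $1/c$ to the functions $\psi_j=(dR_j/dN(0,v))^c$. This gives $E_{N(0,\Gamma)}\prod_j\psi_j\le1$, and the variational inequality for $\mathrm{KL}$ yields (4.4).

Take any $U$ with $I(U;Y^d)\le\gamma d$. Write
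$$H=h(Y^d|U),\qquad H_j=h(Y_j|U),\qquad V=E\,\mathrm{Cov}(Y^d|U)\preceq\Sigma_d .$$
Apply (4.4) to the centered conditional law of $Y^d$ given $U$, and average over $U$:
$$c\sum_jH_j\ge H+\frac{cd}2\log(2\pi v)-\frac12\log\det(2\pi\Gamma)-\frac12\mathrm{tr}\{(\Gamma^{-1}-\theta^{-1}I_d)V\}.$$

The matrix $\Gamma^{-1}-\theta^{-1}I_d$ is positive semidefinite. By Theorem B, the last trace is therefore at most
$$\mathrm{tr}\{(\Gamma^{-1}-\theta^{-1}I_d)\Sigma_d\}=d\big\langle(s_\theta^{-1}-\theta^{-1})s\big\rangle+o(d)=d(1-c)+o(d).$$
The last equality holds because $s=s_\theta$ wherever $s_\theta<\theta$.

Put $h_\theta=\frac12\langle\log(2\pi es_\theta)\rangle=\bar h_Y-\gamma$. Then $\frac12\log\det(2\pi\Gamma)=dh_\theta-d/2+o(d)$ by Theorem B, and $H\ge h(Y^d)-\gamma d\ge dh_\theta$. Substituting and dividing by $c$,
$$\sum_jH_j-H\ \ge\ \frac d2\log(2\pi ev)-dh_\theta+\Big(\frac1c-1\Big)(H-dh_\theta)-o(d)\ \ge\ d\,\delta_\theta-o(d),$$
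uniformly in $U$. The left side is the objective in (2.3) at the best product kernel. Thus $D_{\mathcal P}(\gamma)\ge\delta_\theta$.

*Step 2: normal targets.* Now fix any $\theta$ with $\gamma_\theta<\gamma$, and take $\varepsilon>0$ with $2\varepsilon<\gamma-\gamma_\theta$.

Write $Y^p$ as the sum of independent normal vectors $Y'$ and $Y''$. The covariance of $Y''$ is obtained from $\Sigma_p$ by replacing each eigenvalue $\lambda$ by $\min(\lambda,\theta)$. By Theorem B, as $p\to\infty$,
$$I(Y';Y^p)/p\to\gamma_\theta,\qquad E|Y''|^2/p\to v.$$
Choose $p$ large, let $U$ be a sufficiently fine finite quantization of $Y'$, and put $q_u=N(u,vI_p)$. We obtain
$$I/p\le\gamma_\theta+\varepsilon,\qquad B/p\le\tfrac12\log(2\pi ev)+\varepsilon .$$
Lemma 2, applied to $Y$, gives densities $Q_l^*=N(\mu_l^*,vI_d)$, $l\le N$. All coordinates of the $\mu^*_l$ lie in a fixed finite set $\mathcal M$, and $N$ is exponentially smaller than $n$.

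*Step 3: beta kernels.* Let $b=k+1$ and $\Psi(z)=1/(1+e^{-z})$. Define
$$G^*(x)=\Psi\big(2T(x)/\sqrt{vb}\big),$$
with density $g^*$. Since $\log g^*=\log f_1+O(1+T^2)$, we have $E|\log g^*(\xi_1)|<\infty$. With $y=T(x)$, a change of variables gives
$$\beta\big(G^*(x);a,b-a\big)g^*(x)=\lambda_a(y)\frac{f_1(x)}{\varphi(y)},$$
where $\lambda_a$ is the probability density
$$\lambda_a(y)=c_a^{-1}e^{\mu_ay/v}\cosh^{-b}\!\big(y/\sqrt{vb}\big),\qquad\mu_a=(2a-b)\sqrt{v/b}.$$

For $\mu\in\mathcal M$, choose $a=a(\mu)$ so that $\mu_a\to\mu$ as $k\to\infty$. The function $\cosh^{-b}(y/\sqrt{vb})$ decreases to $e^{-y^2/(2v)}$ as $b$ increases. Dominated convergence gives $c_a\to\sqrt{2\pi v}\,e^{\mu^2/(2v)}$.

We can therefore fix $k$ in the support of its prior such that
$$-\log\lambda_{a(\mu)}(y)\le-\log N(y;\mu,v)+\varepsilon(1+|y|)\quad\text{for all }y\in\mathbb R,\ \mu\in\mathcal M.\tag{4.5}$$

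The beta kernel is proportional to $G^{a-1}(1-G)^{b-a-1}g$, and both exponents lie in $[0,b]$. Hence, for every $a$,
$$\log\frac{\beta(G^*(x);a,b-a)g^*(x)}{\beta(G(x);a,b-a)g(x)}\le R(g,x).\tag{4.6}$$
Lemma 3 provides a set $\mathcal A_0$ of positive $\Pi_1$-probability on which $ER(g,\xi_1)\le\varepsilon$.

*Step 4: the upper bound.* Let $\mathcal A$ be the intersection of $\mathcal W_N$ with the event that
$$k_j=k,\qquad g_j\in\mathcal A_0,\qquad a_{lj}=a(\mu^*_{lj})\qquad\text{for all }j\le d,\ l\le N.$$
Its probability is at least $c_0^d(c_0/N)^Nk^{-Nd}$ for some $c_0>0$. Thus $n^{-1}\log\Pi(\mathcal A)\to0$.

For $m\in\mathcal A$, combine (4.2), (4.3), (4.5) and (4.6). The factors $f_1(x_j)/\varphi(y_j)$ cancel, leaving
$$\mathrm{KL}(f_d\|m)\le\log(2eN)+E\min_l\{-\log Q_l^*(Y^d)\}-h(Y^d)+3\varepsilon d .$$
By (4.1) and Step 2,
$$\limsup L_n/d\le\gamma_\theta+\tfrac12\log(2\pi ev)-\bar h_Y+7\varepsilon=\delta_\theta+7\varepsilon .$$
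Let $\varepsilon\to0$ and take the infimum over $\theta$ with $\gamma_\theta<\gamma$. By continuity, this infimum is the value in the theorem. □

The exact limits also determine the number of latent classes. Under the prior with fixed $\alpha$, this number is of order $\log n$.

**Corollary 2.** *In any of the cases of Theorems 2 and 3, suppose that the limit is positive. Then $\log|Z|/\log n\to1$ in $P$-probability.*

Proof of Corollary 2:

By Lemma 1, $D_{\mathcal K}$ is convex and tends to zero, so it is strictly decreasing where it is positive. Suppose $r_n/d\le\gamma'$ along a subsequence, for some $0<\gamma'<\gamma$. Corollary 1 then gives $\liminf L_n/d\ge D_{\mathcal K}(\gamma')>D_{\mathcal K}(\gamma)$ along it, a contradiction. Hence $E\log|Z|/\log n\to1$. The claim follows because $|Z|\le n$. □

## 5. Comparison of the Two Models

Under A3 and B1–B3, Theorems 2 and 3 both apply. The expected log Bayes factor of BG against MVN, divided by $nd$, then converges to $D_{\mathcal G}(\gamma)-D_{\mathcal P}(\gamma)$. To determine its sign, we relate $D_{\mathcal G}$ to the marginal density.

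**Proposition 1.** *Assume A1–A2.*

*(a) $D_{\mathcal G}(\gamma)\ge\Delta_{\mathcal G}(f_1,\gamma+\tau)$, with equality when the coordinates are independent.*

*(b) If $\Delta_{\mathcal G}(f_1,r)=0$, then there is a variable $U$ with $I(U;\xi_1)\le r$ such that $\xi_1$ given $U$ is nondegenerate normal.*

*In particular, if $f_1$ is not a mixture of normal densities, then $D_{\mathcal G}(\gamma)>0$ for every $\gamma>0$.*

Proof of Proposition 1:

For (a), take $U$ with $I(U;\xi^d)\le\gamma d$, and put $U_t=(U,\xi^{t-1})$. The chain rule writes the objective in (2.3) as a sum of $d$ univariate objectives with conditioning variables $U_t$. Their kernels are conditional densities of $Q_U$, and so are normal. Also,
$$\sum_{t\le d}I(U_t;\xi_t)=I(U;\xi^d)+dh(f_1)-h(f_d)\le d(\gamma+\tau).$$
Choosing $t$ uniformly at random gives the inequality. Under independence, $\tau=0$, and $p=1$ in (2.5) gives equality.

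For (b), take a sequence $U_i$ with $I(U_i;\xi_1)\le r$ and objective tending to zero. The random measures $P_{\xi_1|U_i}$ all have mean $f_1$, so their laws are tight. Let $R$ be a subsequential limit; it also has mean $f_1$.

By Pinsker's inequality, $R$ is almost surely a weak limit of normal laws, hence normal or a point mass. Lower semicontinuity gives $E\,\mathrm{KL}(R\|f_1)\le r$, which excludes point masses. Take $U=R$. □

For independent coordinates, part (a) shows that unrestricted covariance matrices give no better limit than diagonal ones. This makes precise BP's remark that a Cholesky parametrization does not address the difficulty.

*Independent coordinates.* Let $f_1=\frac12N(-a,1)+\frac12N(a,1)$ with $a>0$. The BG limit is zero for every $\gamma>0$. The MVN limit is zero exactly when
$$\gamma\ge\gamma_a:=h(f_1)-\tfrac12\log(2\pi e).$$
For sufficiency, let $U$ be the component label. For necessity, note that $Ee^{t\xi_1}\le e^{a|t|+t^2/2}$. This forces almost all variances in Proposition 1(b) to be at most one, so $I(U;\xi_1)\ge\gamma_a$.

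*Autoregressive copula.* Let the normal scores follow an AR(1) with correlation $\rho\ne0$. Then
$$s(\omega)=\frac{1-\rho^2}{|1-\rho e^{i\omega}|^2},\qquad\langle\log s\rangle=\log(1-\rho^2),\qquad\min s=\frac{1-\rho^2}{(1+|\rho|)^2}.$$
Hence $\Lambda=\log(1+|\rho|)$. The BG limit vanishes exactly when $e^\gamma\ge1+|\rho|$, for every marginal allowed by A3. If the marginal is normal, then $f_d\in\mathcal G$ and the MVN limit is zero for all $\gamma>0$.

*Subexponential samples.* Under A3, $D_{\mathcal P}(\gamma)\to-\frac12\langle\log s\rangle=\tau$ as $\gamma\to0$. So if $\log n=o(d)$, Corollary 1 gives $\liminf L_n/d\ge\tau$ for BG. To first order, it then predicts no better than the product of the true marginals.

*A reversal.* Fix a nonconstant $s$ and some $\gamma_0\in(0,\Lambda)$. Let $f_1$ be the standard normal density truncated to $[-a,a]$. This is not a normal mixture, so $D_{\mathcal G}(\gamma)>0=D_{\mathcal P}(\gamma)$ for all $\gamma\ge\Lambda$.

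On the other hand, a constant $U$ with kernel $N(0,\Sigma_d)$ gives
$$D_{\mathcal G}(\gamma_0)\le h(\varphi)-h(f_1)+\limsup_d\frac{E\{(\xi^d)'\Sigma_d^{-1}\xi^d\}-d}{2d}.$$
The right side tends to zero as $a\to\infty$, because $\|\Sigma_d^{-1}\|\le1/\min s$ and $E(\xi_1-Y_1)^2\to0$. For large $a$, MVN is therefore strictly better at $\gamma_0$, and BG is strictly better at every $\gamma\ge\Lambda$.

Table 1 collects these examples.

**Table 1. Values of $\gamma>0$ at which the limiting loss is zero**

| Copula | Marginal | MVN | BG |
|---|---|---|---|
| Independence | $\frac12N(-a,1)+\frac12N(a,1)$ | $\gamma\ge\gamma_a$ | all |
| Gaussian AR(1) | Normal | all | $\gamma\ge\log(1+\lvert\rho\rvert)$ |
| Gaussian AR(1) | Lognormal, gamma or truncated normal | none | $\gamma\ge\log(1+\lvert\rho\rvert)$ |

## 6. Conclusions

For the stationary sequences considered here, a conjugate normal mixture uses its latent classes to remove non-normality, and a factorized mixture uses them to remove dependence. In each case the partition supplies at most about $\log n$ nats of information per observation. This determines the leading term of the average predictive risk for the MVN and PM models, and for the BG model under a Gaussian copula. In the latter case, factorization removes the first-order cost of non-normal marginals, while serial dependence still requires a sample that is exponential in the dimension.

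The results have three limits. They concern the average risk (2.1) to order $d$, so a zero limit does not assert consistency in total variation. For BG with a non-Gaussian copula, or with a bounded Bernstein order, we prove only the lower bound. For MVN, we do not cover hyperpriors on the parameters of the base measure.

## 7. Technical Appendix

The following two results are used in the proof of Theorem 3.

**Theorem A** (Chen, Dafnis, and Paouris, 2015, Theorem 1(i), scalar case). *Let $(Y_1,\dots,Y_d)$ be centered normal with covariance matrix $\Gamma$. Suppose $p_j\ge1$ and $\Gamma\preceq\mathrm{diag}(p_1\Gamma_{11},\dots,p_d\Gamma_{dd})$. Then, for nonnegative measurable functions $\psi_j$,*
$$E\prod_j\psi_j(Y_j)\le\prod_j\big(E\,\psi_j(Y_j)^{p_j}\big)^{1/p_j}.$$

The passage from such inequalities to entropy inequalities like (4.4) is the duality of Carlen and Cordero-Erausquin (2009).

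**Theorem B** (Grenander and Szegő, 1958; see also Gray, 2006). *Let $s_1,s_2$ be continuous, even, strictly positive functions on $[-\pi,\pi]$. Let $\mathsf T_d(s_i)$ be the $d\times d$ matrix with entries $\langle s_ie^{\mathrm i(j-k)\omega}\rangle$. Its eigenvalues lie in $[\min s_i,\max s_i]$. For every continuous $\psi$ on $(0,\infty)$,*
$$\frac1d\mathrm{tr}\,\psi(\mathsf T_d(s_1))\to\langle\psi(s_1)\rangle,\qquad\frac1d\mathrm{tr}\{\mathsf T_d(s_1)^{-1}\mathsf T_d(s_2)\}\to\langle s_2/s_1\rangle .$$
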